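# On the Recovery Limit of Randomized Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices with unit-norm columns, Kim, Wang and Shim found the exact isometry constant $C_K$ below which orthogonal least squares (OLS) recovers every $K$-sparse vector in $K$ iterations. It equals $K^{-1/2}$ for $K\ge4$. We ask whether a different way of selecting indices, using the same information as OLS, can pass this limit. No deterministic rule can. Random selection, however, moves the limit from $K^{-1/2}$ to $K^{-1/4+o(1)}$, for worst-case matrices and signals. If $\delta_{K+1}\le\delta$ with $\delta\ge C_K$, a randomized version of OLS fails with probability $O(K\delta^4\log K)$, while every rule has worst-case failure probability at least $1-e^{-K\delta^4/12}$. When the nonzero magnitudes lie in a fixed known range, the optimal failure probability has exact order $\min\{1,K\delta^4\}$. At $\delta=C_K$ and $K\ge4$, it is exactly $1/(K+1)$.

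## I. Introduction

Orthogonal least squares (OLS) [1] recovers a $K$-sparse vector $x\in\mathbb R^n$ from

$$y=Ax,\qquad A\in\mathbb R^{m\times n},$$

by assembling its support $S$ one index at a time. Let $T$ be the set selected so far, and let $r=P_T^\perp y$ be the least squares residual. The next index is a maximizer over $j\notin T$ of the score

$$\frac{|\langle r,a_j\rangle|}{\|P_T^\perp a_j\|}. \tag{1}$$

An index is never discarded, so recovering $K$ nonzero entries in $K$ iterations leaves no room for a wrong choice. Throughout, $K\ge2$ and the columns $a_j$ of $A$ have unit norm.

Guarantees for OLS are usually stated through the restricted isometry property (RIP) [2], whose constants are

$$\delta_L=\max_{|J|\le L}\|A_J'A_J-\mathrm{Id}\|.$$

Wang and Li [3] proved recovery in $K$ iterations under $\delta_{K+1}<1/(\sqrt K+2)$. Wen, Wang and Zhang [4] relaxed this to $\delta_{K+1}<1/\sqrt{K+1}$. Kim, Wang and Shim [5] then obtained the sharp condition

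$$\delta_{K+1}<C_K=\begin{cases}2/3,&K=2,\\ 4/7,&K=3,\\ 1/\sqrt K,&K\ge4.\end{cases} \tag{2}$$

In the counterexample of [5] at $\delta_{K+1}=C_K$, all $K+1$ scores are equal in the first iteration. OLS fails there only because ties are broken deterministically. Above $C_K$, the same family of examples defeats every way of breaking ties. This raises a question: how far past $C_K$ can one go by making the selection itself random?

To make the question precise, we fix the information that OLS uses.

**Definition 1.** A *selection rule* is given $K$, a bound $\delta<1$ on $\delta_{K+1}$, the vector $A'y$ and the number $\|y\|$. In each iteration it selects one new index $i$, possibly at random, and then receives $A'a_i$. It stops when the residual vanishes or $K$ indices have been selected. It *succeeds* if the selected set contains $S$, in which case least squares returns $x$.

OLS and orthogonal matching pursuit (OMP) are selection rules, as their Gram-matrix implementations make explicit (see [6] and Section II). Let $f(K,\delta)$ be the infimum, over all rules, of the worst-case failure probability. The worst case is taken over all dimensions, all $A$ with $\delta_{K+1}\le\delta$, and all $K$-sparse $x$. The probability refers only to the rule's own random choices. Define $f_\rho(K,\delta)$ in the same way for signals with $1\le|x_i|\le\rho$ on $S$.

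By [5], $f(K,\delta)=0$ for $\delta<C_K$. Our aim is to describe the remaining range. For $C_K\le\delta<1$ and $\rho\ge1$, we prove

$$\tfrac1{13}\min\{1,K\delta^4\}\le f(K,\delta)\le 2^{18}K\delta^4\log_2K, \tag{3}$$

$$\tfrac1{13}\min\{1,K\delta^4\}\le f_\rho(K,\delta)\le 10^6\rho^4K\delta^4. \tag{4}$$

We also show that $f(K,C_K)=1/(K+1)$ for $K\ge4$, and that every deterministic rule fails on some instance with $\delta_{K+1}=C_K$. Thus (2) is the exact limit of deterministic selection, whereas randomized selection has optimal exponent $1/4$.

Earlier ways of passing $K^{-1/2}$ change the problem. A constant isometry bound suffices if extra iterations are allowed [7]–[9], or if indices may be discarded [10], [11]. Both options permit wrong selections. Other results make the matrix [12] or the signal [13] random. Random selection has itself been used to average sparse representations [14], to reduce the cost of an iteration [15], and to explore models that greedy search misses [16]. To our knowledge, its effect on the $K$-iteration RIP limit has not been determined before.

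## II. Preliminaries

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $A'$ is the transpose of $A$.
- $v_J$ is the restriction of $v$ to $J$, padded with zeros when needed. $A_J$ consists of the columns indexed by $J$.
- $P_T^\perp=\mathrm{Id}-A_T(A_T'A_T)^{-1}A_T'$.
- $\delta$ is the given bound on $\delta_{K+1}$, and $\gamma=2\delta$.
- For a selected set $T$, we write
$$r=P_T^\perp y,\qquad c=A'r,\qquad H=A'P_T^\perp A-\mathrm{Id},\qquad u=x_{S\setminus T}.$$

Note that $c=u+Hu$. The formula for $P_T^\perp$ shows that a selection rule can compute $c$, $\|r\|$ and the scores (1). It can also compute column $i$ of $H$ once $i$ has been selected.

Our first lemma is a standard comparison of isometry constants (cf. [17, Ch. 6]).

**Lemma 1.** *We have $\delta_{2K}\le\gamma$.*

*Proof.* Let $v$ be supported on a set of size $L$ with $K+1<L\le2K$, and let $I$ be a uniformly random $(K+1)$-subset of that set. The matrix $E=A'A-\mathrm{Id}$ has zero diagonal. Hence

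$$\frac{(K+1)K}{L(L-1)}|v'Ev|=|\mathbb E\,v_I'Ev_I|\le\delta\,\frac{K+1}{L}\|v\|^2.$$

This gives $|v'Ev|\le2\delta\|v\|^2$. For smaller supports the bound is immediate. ∎

The next lemma says that projection preserves the RIP.

**Lemma 2** ([18, Lemma 1]; see [5, Lemma 2])**.** *If $T$ and $J$ are disjoint, $|T\cup J|\le L$ and $\delta_L<1$, then $\|H_{JJ}\|\le\delta_L$.*

We also need the known bounds on the OLS scores.

**Lemma 3** ([5, Lemma 4], [4, Proposition 2])**.** *Let $\delta\le1/2$ and $T\subsetneq S$. Every index outside $S$ has score at most $\delta\|r\|^2/\|u\|$. Some index in $S\setminus T$ has score at least*

$$\frac{\|r\|^2}{\sqrt{|S\setminus T|}\,\|u\|}.$$

In particular, if $\delta\le1/2$ and $|S\setminus T|<\delta^{-2}$, then OLS started from $T\subseteq S$ completes the support without error.

Table I gives our rule. It works in passes, each of which selects some indices one at a time. A pass first selects a small random sample. It uses the columns revealed by this sample to estimate the interference $Hu$ in $c$. It then selects the indices that remain large after this interference is subtracted.

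**Table I. Randomized OLS**

| Step | Operation |
|---|---|
| Initialize | $T=\emptyset$ and $\theta=\infty$. Let $R$ be the least odd integer with $R\ge3\log_2K$. |
| While $r\ne0$ | Compute $r$ and $c$ from $T$. Keep $T$, $c$ and $H$ fixed during the pass. |
| (Scale) | Replace $\theta$ by $\min\{\theta/2,\lVert r\rVert\}$. |
| (List) | Let $U$ consist of the $K$ indices outside $T$ with largest $\lvert c_j\rvert$, or all of them if fewer remain. |
| (Sample) | Draw $Q_1,\dots,Q_R\subseteq U$, placing each $i$ in each set independently with probability $\pi_i=\min\{1,64\gamma^2c_i^2/\theta^2\}$. Select the indices drawn. |
| (Test) | For $j\in U$, put $\hat u_j=c_j-\operatorname{median}_{\ell}\sum_{i\in Q_\ell}H_{ji}c_i/\pi_i$. Select every $j\in U$ with $\lvert\hat u_j\rvert\ge\theta$. |
| (Update) | Add the selected indices to $T$. |

Selecting an index a second time has no effect and uses no iteration. In proving upper bounds we ignore the cap of $K$ selections. We bound the probability that any index outside $S$ is selected, and otherwise the cap is respected automatically.

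The last lemma, on a single pass, is the main step. Call a pass *good* if it selects only indices of $S$ and the part $u^+$ of $x$ left unselected satisfies

$$\|u^+\|^2\le\sum_{i:\,|x_i|<2\theta}x_i^2+2\gamma^2\|u\|^2. \tag{5}$$

**Lemma 4.** *Let $\gamma<1$, and suppose that a pass starts from $T\subsetneq S$. Put $N=\|u\|^2/\theta^2$, with $\theta$ taken after the Scale step. If $12\gamma^4N<1$, then the pass is good with probability at least*

$$1-64R\gamma^4N-K2^{-R}.$$

*Proof.* Let $J=(S\setminus T)\cup U$. Since $|T\cup J|\le2K$, Lemmas 1 and 2 give $\|H_{JJ}\|\le\gamma$. Restrict all vectors and matrices to $J$, and write $c=u+e$ with $e=Hu$. Then $\|e\|\le\gamma\|u\|$.

Let $V=J\setminus U$ be the support indices missing from the list, and let $W=U\setminus S$ be the wrong indices on it. Since $|U|\ge|S\setminus T|$, we have $|W|\ge|V|$. The choice of $U$ then gives $\|c_V\|\le\|c_W\|=\|e_W\|$. Therefore

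$$\|u_V\|\le\|e_W\|+\|e_V\|\le\sqrt2\,\gamma\|u\|. \tag{6}$$

Put $z=c_U$. By (6),

$$\|u-z\|^2=\|e_U\|^2+\|u_V\|^2\le3\gamma^2\|u\|^2.$$

Since $c-Hz=u+H(u-z)$, every $j\in J$ satisfies

$$|c_j-(Hz)_j-u_j|\le\sqrt3\,\gamma^2\|u\|<\theta/2. \tag{7}$$

Now fix $j\in U$. The $R$ sums in the Test step are independent and have mean $(Hz)_j$. Each has variance at most

$$\sum_{i\in U:\,0<\pi_i<1}\frac{H_{ji}^2c_i^2}{\pi_i}\le\frac{\theta^2}{64\gamma^2}\sum_{i\in U}H_{ji}^2\le\frac{\theta^2}{64}.$$

By Chebyshev's inequality, each deviates from its mean by $\theta/2$ or more with probability at most $1/16$. Their median does so with probability at most $2^R16^{-R/2}=2^{-R}$. Together with (7), this shows that

$$|\hat u_j-u_j|<\theta\quad\text{for all }j\in U, \tag{8}$$

except with probability at most $K2^{-R}$.

Under (8), the Test step selects no wrong index, and every index of $U$ left unselected has $|x_j|<2\theta$. With (6), this proves (5).

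Finally, the Sample step draws a wrong index with probability at most

$$R\sum_{i\in W}\pi_i\le\frac{64R\gamma^2\|e_W\|^2}{\theta^2}\le64R\gamma^4N.$$

A union bound finishes the proof. ∎

**Remark 1.** The tools in this proof are classical. Inequality (6) is the usual thresholding estimate [10], [19]. The vector $c-Hz$ is a gradient step from $z$, as in iterative hard thresholding [11]. Matrix products are estimated by sampling columns in [20], and medians are used to boost confidence in [21].

The difficulty here is that a column can be inspected only by selecting it, so the sample itself must avoid wrong indices. For a signal with $K$ equal entries, about $K\delta^2$ samples give an estimate of constant confidence, and each sample is wrong with probability $O(\delta^2)$. This explains the quantity $K\delta^4$.

## III. Exact Sparse Recovery with Randomized Selection

We begin with the sufficient conditions, first for arbitrary signals.

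**Theorem 1.** *Let $C_K\le\delta<1$, and let $A$ have unit-norm columns and $\delta_{K+1}\le\delta$. For every $K$-sparse $x$, the rule in Table I recovers $x$ in at most $K$ iterations with probability at least*

$$1-2^{18}K\delta^4\log_2K.$$

*Proof.* We prove that the failure probability is at most $2080RK\gamma^4$. This suffices because $\gamma^4=16\delta^4$ and $R\le5\log_2K$. We may assume $2080RK\gamma^4<1$. Since $R\ge3$, this gives

$$8\gamma^2\le\tfrac14,\qquad 384K\gamma^4<1. \tag{9}$$

Write $\theta_t,r_t,u_t,N_t$ for the quantities in pass $t$. Suppose that passes $1,\dots,t-1$ are good and that pass $t$ begins. We claim that

$$N_\tau\ge\tfrac12\quad(\tau\le t),\qquad \sum_{\tau\le t}N_\tau\le32K. \tag{10}$$

By Lemma 2,

$$(1-\gamma)\|u_\tau\|^2\le\|r_\tau\|^2\le(1+\gamma)\|u_\tau\|^2.$$

As $\theta_\tau\le\|r_\tau\|$, the first part of (10) follows. For the second part we distinguish two kinds of pass.

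(i) *$\theta_\tau=\|r_\tau\|$.* Then $N_\tau\le2$. A pass that follows a pass with no selection is not of this kind, since in that case $\|r_\tau\|=\|r_{\tau-1}\|\ge\theta_{\tau-1}>\theta_\tau$. Passes of this kind therefore start from distinct values of $|T|\in\{0,\dots,K-1\}$. They contribute at most $2K$ to the sum.

(ii) *$\theta_\tau<\|r_\tau\|$.* Then $\tau\ge2$ and $\theta_\tau=\theta_{\tau-1}/2$. Applying (5) to pass $\tau-1$ gives

$$N_\tau\le\sum_{i:\,|x_i|<4\theta_\tau}\frac{x_i^2}{\theta_\tau^2}+8\gamma^2N_{\tau-1}.$$

For a fixed $i\in S$, the terms $x_i^2/\theta_\tau^2$ that occur here are below $16$, and they grow by a factor of at least $4$ from one pass to the next. Their sum is at most $64/3$.

Adding the two cases and using (9), we obtain

$$\sum_{\tau\le t}N_\tau\le2K+\frac{64}{3}K+\frac14\sum_{\tau\le t}N_\tau.$$

This proves (10).

By (9) and (10), Lemma 4 applies to pass $t$. Since $\delta\ge C_K$, we have $\gamma^2\ge1/K$, and so

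$$K2^{-R}\le K^{-2}\le\gamma^4\le2\gamma^4N_t.$$

Given the past, pass $t$ therefore fails to be good with probability at most $65R\gamma^4N_t$.

Let $\mathcal G_t$ be the event that pass $t$ begins and all earlier passes are good. By (10), the probability that some pass is not good is at most

$$65R\gamma^4\,\mathbb E\sum_t\mathbf 1_{\mathcal G_t}N_t\le2080RK\gamma^4.$$

If all passes are good, (10) shows that there are at most $64K$ of them. The rule then ends with $T\subseteq S$ and $r=0$, which forces $T=S$. ∎

**Remark 2.** For any fixed success probability below one, Theorem 1 allows $\delta_{K+1}$ of order $(K\log K)^{-1/4}$. The conditions of [3]–[5] require order $K^{-1/2}$.

For example, a matrix with independent uniform entries $\pm1/\sqrt m$ has $\delta_{K+1}\le\delta$ with high probability once $m\ge C\delta^{-2}K\log(en/K)$ [17, Theorem 9.2]. Condition (2) then calls for order $K^2\log(en/K)$ rows. Theorem 1 needs only order $K^{3/2}\sqrt{\log K}\,\log(en/K)$, even when $x$ is chosen with knowledge of $A$. We have not optimized the constants, and the gain appears only for large $K$.

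The logarithm can be removed when the nonzero magnitudes lie in a known range. The idea is to draw each new sample from a list that the previous sample has already cleaned.

**Theorem 2.** *For $\rho\ge1$ and $0<\delta<1$, we have $f_\rho(K,\delta)\le10^6\rho^4K\delta^4$.*

*Proof.* Put $\eta=\rho^2\gamma^2$. The asserted bound equals $62500\eta^2K$, so we may assume $\eta\le1/128$. Let $E=A'A-\mathrm{Id}$ and $c=A'y=x+Ex$. Let $z$ be $c$ with each entry clipped to $[-\rho,\rho]$. Set

$$U_0=\{j:|c_j|\ge\tfrac12\},\qquad q_t=\min\{1,64\eta2^t\},$$

and let $t^*$ be the first $t$ with $q_t=1$.

*The rule.* For $t=0,\dots,t^*-1$, draw three subsets of $U_t$, placing each index in each subset independently with probability $q_t$. Select the indices drawn. For $j\in U_0$, let $g_j$ be the median, over the three subsets $Q$, of $q_t^{-1}\sum_{i\in Q}E_{ji}z_i$. Put

$$U_{t+1}=\{j\in U_0:|c_j-g_j|\ge\tfrac12\}.$$

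After these rounds, select all of $U_{t^*}$ and finish with OLS.

*The initial list.* Every $j\in S\triangle U_0$ has $|(Ex)_j|\ge1/2$. By Lemma 1, any set $D$ of at most $K$ such indices satisfies $|D|/4\le\gamma^2\|x\|^2\le\eta K$. Since $4\eta<1$, it follows that

$$|S\triangle U_0|\le4\eta K. \tag{11}$$

Hence $|S\cup U_0|\le2K$, and the principal submatrix of $E$ on this set has norm at most $\gamma$.

*One round.* Let $\mu_t=|S\setminus U_t|$ and $w_t=|U_t\setminus S|$, and condition on $U_t$. Each of the three sums defining $g_j$ has mean $(Ez_{U_t})_j$ and variance at most $\eta/q_t=2^{-t}/64$. Chebyshev's inequality gives

$$\Pr\{|g_j-(Ez_{U_t})_j|\ge\tfrac14\}\le3(2^{-t}/4)^2\le4^{-t-1}. \tag{12}$$

Next, $c-Ez_{U_t}=x+E(x-z_{U_t})$. Clipping gives $|z_j-x_j|\le|(Ex)_j|$, so

$$\|x-z_{U_t}\|^2\le\eta K+\rho^2\mu_t.$$

The number $\nu_t$ of indices $j\in U_0$ with $|(E(x-z_{U_t}))_j|\ge1/4$ therefore satisfies

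$$\nu_t\le16\gamma^2(\eta K+\rho^2\mu_t)\le16\eta(\eta K+\mu_t). \tag{13}$$

Suppose that $j\in U_0$ is not counted by $\nu_t$ and that the event in (12) does not occur. Then $|c_j-g_j-x_j|<1/2$, so $j\in U_{t+1}$ exactly when $j\in S$. With (11), this yields

$$\mathbb E\mu_{t+1}\le4\eta K+4^{-t-1}K+\mathbb E\nu_t,\qquad \mathbb Ew_{t+1}\le4^{-t-1}\cdot4\eta K+\mathbb E\nu_t.$$

We deduce by induction that

$$\mathbb E\mu_t\le(2\cdot4^{-t}+5\eta)K,\qquad \mathbb Ew_t\le(132\cdot4^{-t}+96\eta)\eta K. \tag{14}$$

Both bounds hold at $t=0$ by (11). If they hold at $t$, then (13) gives

$$\mathbb E\nu_t\le(128\cdot4^{-t-1}+96\eta)\eta K\le(4^{-t-1}+\eta)K,$$

and both bounds follow at $t+1$.

*The failure probability.* We have $\sum_{t\le t^*}q_t\le3$ and $\sum_{t\le t^*}q_t4^{-t}\le128\eta$. By (14), the expected number of wrong selections before the final OLS stage is at most

$$3\sum_{t\le t^*}q_t\,\mathbb Ew_t\le3(132\cdot128+96\cdot3)\eta^2K=51552\,\eta^2K.$$

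Since $2^{-t^*}\le64\eta$, (14) also gives $\mathbb E\mu_{t^*}\le69\eta K$. By Markov's inequality and $\delta^2\le\eta/4$,

$$\Pr\{\mu_{t^*}\ge\delta^{-2}\}\le18\eta^2K.$$

If no wrong index has been selected and $\mu_{t^*}<\delta^{-2}$, then OLS completes the support by Lemma 3. The failure probability is thus at most $51570\,\eta^2K$. ∎

We now turn to the converse. It applies to every selection rule, whatever its running time.

**Theorem 3.** *Let $2\le s\le K$ and $C_s\le\delta<1$. For every selection rule there are a matrix with unit-norm columns and $\delta_{K+1}\le\delta$, and a $K$-sparse vector with entries in $\{0,1\}$, on which the rule fails with probability at least*

$$1-\Big(\frac{s}{s+1}\Big)^{\lfloor K/s\rfloor}. \tag{15}$$

*Consequently, for $C_K\le\delta<1$ and $\rho\ge1$,*

$$f(K,\delta)\ge f_\rho(K,\delta)\ge\max\Big\{\frac1{K+1},\;1-e^{-K\delta^4/12}\Big\}, \tag{16}$$

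*and every deterministic rule fails on some instance.*

*Proof.* Consider $s+1$ indices, one of which is called the *decoy*. Let $G_s$ be the symmetric matrix with unit diagonal, entry $\alpha$ between the decoy and each other index, and entry $\beta$ between any two other indices, where

$$(\alpha,\beta)=\begin{cases}(1/3,-1/3),&s=2,\\ (2/7,-1/14),&s=3,\\ (1/s,0),&s\ge4.\end{cases}$$

The eigenvalues of $G_s-\mathrm{Id}$ are $-\beta$ and the two roots of $\lambda^2-(s-1)\beta\lambda-s\alpha^2$. In the three cases these roots are $\{1/3,-2/3\}$, $\{3/7,-4/7\}$ and $\{\pm1/\sqrt s\}$. Thus $\|G_s-\mathrm{Id}\|=C_s<1$. In each case we also have

$$s\alpha=1+(s-1)\beta=:\kappa. \tag{17}$$

Let $B=\lfloor K/s\rfloor$. Split $K+B$ indices into $B$ blocks of size $s+1$ and $K-sB$ singletons. Choose one decoy in each block, uniformly and independently. Let $G$ be block diagonal, with the corresponding copy of $G_s$ on each block and $1$ on each singleton. Put $A=G^{1/2}$, and let $x$ be the indicator of the $K$ indices that are not decoys. Then $A$ has unit-norm columns and $\delta_{K+1}=C_s$.

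By (17), $A'y=Gx$ equals $\kappa$ on the blocks and $1$ on the singletons. Moreover, $\|y\|^2=sB\kappa+K-sB$. The initial data therefore do not depend on the decoys. A column $A'a_i$ depends only on the decoy in the block containing $i$, if there is one.

Fix the rule's random choices. To succeed, the rule must enter all $B$ blocks and never select a decoy. When it enters a new block, the decoy of that block is still uniform given everything seen so far. The first selection there is therefore correct with conditional probability $s/(s+1)$. Hence the success probability is at most $(s/(s+1))^B$. Averaging over the rule's random choices, we find a placement of the decoys for which (15) holds. A deterministic rule has failure probability $0$ or $1$ on this instance, so it fails.

Taking $s=K$ gives the first bound in (16). For the second, let $s\ge2$ be the least integer with $C_s\le\delta$. Then $s\le K$. Since $C_k\le k^{-1/2}$ for all $k\ge2$, we also have $s\le\lceil\delta^{-2}\rceil\le2\delta^{-2}$. Therefore

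$$\frac{B}{s+1}\ge\frac{K}{2s(s+1)}\ge\frac{K\delta^4}{12},$$

and (15) is at least $1-e^{-K\delta^4/12}$. ∎

**Remark 3.** The blocks $G_s$ are the extremal matrices of [5]. For $s\ge4$ they go back to Mo and Shen [22]. The averaging step is Yao's principle [23]. The proof adds two observations: the tie (17) hides the decoy from every rule, and many small blocks force many independent guesses at no extra cost in $\delta$.

Since $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, Theorems 1–3 give (3) and (4). We finish with the exact size of the jump of $f$ at $C_K$.

**Theorem 4.** *For $K\ge4$, we have $f(K,C_K)=1/(K+1)$. This value is attained by OLS with ties broken uniformly at random.*

*Proof.* The lower bound is contained in (16). For the upper bound, let $\delta=1/\sqrt K$ and $c=A'y$. By Lemma 3, as long as all selections are correct, a wrong index can attain the largest score only in the first iteration, and only if $|S|=K$.

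Suppose that some $j\notin S$ does so. By Lemma 3,

$$\|y\|^2=\sum_{i\in S}x_ic_i\le\|x\|_1|c_j|\le\sqrt K\,\|x\|\,|c_j|\le\|y\|^2.$$

Equality holds throughout. Thus all $|x_i|$ on $S$ are equal, and $\operatorname{sgn}(x_i)c_i=|c_j|$ for every $i\in S$. All $K$ support indices therefore tie with $j$. It remains to show that no second wrong index does.

After scaling $x$ and changing the signs of columns, we may assume that $x_i=1$ and $c_i=c_j=\lambda>0$ for $i\in S$. By the RIP, $A'A-(1-\delta)\mathrm{Id}$ is positive semidefinite on the span of $x/\sqrt K$ and the $j$th coordinate vector. Hence

$$0\le\det\begin{pmatrix}\lambda-1+\delta&\lambda\delta\\ \lambda\delta&\delta\end{pmatrix}=\delta(\lambda-1)\big(1-\delta(\lambda+1)\big).$$

Since $\delta\le1/2$, this forces $\lambda\ge1$.

Suppose that a second wrong index $k$ ties, and change its sign so that $c_k=\lambda$. Then

$$\sum_{i\in S}\langle a_j+a_k,a_i\rangle=2\lambda\ge2.$$

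Remove the smallest term. The remaining set $S'$ has $K-1$ elements, and the sum over it is at least $2(K-1)/K$. The block of $A'A-\mathrm{Id}$ with rows $\{j,k\}$ and columns $S'$ therefore has norm at least

$$\frac{\sqrt{2(K-1)}}{K}>\frac1{\sqrt K}.$$

This block lies in a principal submatrix of order $K+1$, which contradicts the RIP. So exactly $K+1$ indices tie, and the wrong one is chosen with probability $1/(K+1)$. ∎

## IV. Conclusion

The constant $C_K$ of Kim, Wang and Shim is the exact recovery limit for all deterministic rules that use the information available to OLS. Random selection passes this limit. By Theorems 1 and 3, the threshold $\delta_K^*=\sup\{\delta<1:f(K,\delta)\le1/2\}$ satisfies

$$\tfrac1{27}\,(K\log_2K)^{-1/4}\le\delta_K^*\le2K^{-1/4}.$$

For magnitudes in a fixed known range, the optimal failure probability has exact order $\min\{1,K\delta^4\}$ throughout $\delta\ge C_K$. For arbitrary signals, we have not determined whether the logarithm in (3) can be removed.
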